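# Identification of Multiple-Attractor Dynamical Systems from Shuffled Readings of a Single Sensor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unsupervised identification of a Dynamical System (DS) with several attractors depends on deciding which samples follow one another along a trajectory. Existing methods decide this from the full state and its velocity, or from a parametric model. We show that neither is needed. A single, randomly perturbed scalar sensor is read at a constant unknown rate along trajectories of an unknown analytic flow. The $N$ readings are pooled, shuffled and kept to $O(\log N)$ digits. If each trajectory samples an ergodic measure of positive entropy, we prove that all but $o(N)$ consecutive pairs can be recovered. This yields the number of attractors, the label of almost every reading, and each sub-dynamics up to conjugacy and time reversal. No mixing or hyperbolicity is assumed. If the data consist of many short demonstrations, as is usual for point attractors, almost all readings can be regrouped into their demonstrations, and the sampled dynamics is determined up to analytic conjugacy. Takens' embedding theorem thus survives the complete loss of temporal order.

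## 1. Introduction

A DS is usually learned by regression, from states that come paired with their velocities or successors. When several sub-dynamics coexist, each sample is also expected to carry a label. This paper asks how much of that information can be removed before the system can no longer be identified.

### 1.1 Learning Dynamical Systems without Labels

Fichera and Billard (2022) remove the labels. They join unlabeled position-velocity pairs into a graph in which each trajectory is a path. The Laplacian of this graph counts the sub-dynamics, clusters the samples and straightens the trajectories.

Their guarantees assume that the graph is correct. In practice it is built by a velocity-augmented kernel, and they report that the method breaks down when this step fails. Their work therefore leaves a basic question open: what must be measured for the trajectory graph to be determined by the data?

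### 1.2 Learning Dynamical Systems without Time Stamps

Several methods fit a model to states whose order is unknown (Huang and Schneider, 2009; Zeng et al., 2023; DyNoSeD, 2025; Tran et al., 2026). They observe the state vector and rely on a parametric model. Related recovery results for shuffled regression treat linear maps (Unnikrishnan et al., 2018; Pananjady et al., 2018) and monotone maps (Rigollet and Weed, 2019; Slawski and Sen, 2022), with inputs and outputs supplied as separate lists.

Without such structure, the distribution of the states does not identify the dynamics, since different systems can share an invariant measure. Botvinick-Greenhouse et al. (2024) restore uniqueness by passing to delay coordinates. Shumaylov et al. (2025) characterize when one trajectory determines a vector field. Both use the temporal order.

### 1.3 Delay Embeddings of Shuffled Readings

When the order is known, one generic scalar sensor suffices to reconstruct the dynamics (Takens, 1981; Sauer et al., 1991). Shuffling a time series is the standard way to produce a surrogate with no dynamics in it (Theiler et al., 1992). A shuffled scalar series is only a set of points on a line, where readings from different attractors are interspersed and there is no visible geometry for a kernel to use.

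We prove that this set still determines the dynamics. Theorem 8 recovers the trajectory graph for arbitrary measures of positive entropy, and Corollary 9 counts and clusters the sub-dynamics. Theorem 10 treats short demonstrations and covers point attractors. To our knowledge, these are the first nonparametric identification results from unordered scalar data.

The proof uses a strong form of delay embedding. In a true window of consecutive readings, *any* $r$ entries determine all the others, where $r$ depends only on the dimension. Suppose a window assembled from readings far apart in time had the same property. Then its earliest entries would predict a much later one, or its latest entries a much earlier one. Positive entropy makes such predictions rare, uniformly over all bounded analytic predictors. Analytic continuation along the flow then rules out short-range rearrangements.

The results are information-theoretic. Our estimator searches over orderings, and we make no claim about its running time.

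## 2. Problem Formulation

Let $\mathcal M\subset\mathbb R^n$ be a $d$-dimensional real-analytic submanifold that is closed as a subset, for instance $\mathbb R^d$ or a compact manifold. Let $\dot x=f(x)$ be a complete analytic vector field on $\mathcal M$, with flow $\varphi_s$. We assume that:

- there are at most countably many equilibria, and the Jacobian at each has distinct eigenvalues;
- the closed orbits have at most countably many periods.

The sampled dynamics is $T=\varphi_\Delta$. The step $\Delta>0$ is arbitrary outside a countable set specified in Appendix A.

Put $r=4d+1$. The sensor is

$$
h(x)=h_0(x)+(1+|x|^2)^{-r}\sum_{|\beta|\le 2r}\alpha_\beta x^\beta .
$$

Here $h_0$ is analytic on $\mathbb R^n$ and proper on $\mathcal M$. Properness is automatic for compact $\mathcal M$, and holds for a squared distance to a beacon. The vector $\alpha$ is drawn once, uniformly from a ball of arbitrarily small radius, independently of the initial conditions. All probabilities refer jointly to $\alpha$ and the initial conditions.

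We consider two recording protocols, each producing $N$ states $x_1,\dots,x_N$.

**(L) Long trajectories.** Let $\mu_1,\dots,\mu_Q$ be ergodic invariant probability measures of the flow, with positive entropy and compact supports $X_1,\dots,X_Q$. For each $q$, we record $N_q$ consecutive iterates of an independent point drawn from $\mu_q$, where $N_q/N\to w_q>0$. We number the states trajectory after trajectory and call $t$ the *date* of $x_t$. Put $X=\bigcup_qX_q$.

**(S) Short demonstrations.** Let $\mathcal M$ be connected. Let $\nu$ be a probability measure with bounded density and compact support $X$, with $T(X)\subsetneq X$. We draw $K$ independent points from $\nu$ and record $x,Tx,\dots,T^{\ell-1}x$ for each, where $\ell\ge2r$ is fixed and $N=K\ell$. The *date* of a state is the number of its demonstration.

In both cases we receive the readings

$$
y_t=h(x_t)+e_t,\qquad |e_t|\le N^{-A-1},
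$$

in shuffled order. The errors are otherwise arbitrary, and $A$ is a constant fixed in Section 3.2. We know $d$, a bound $R$ with $|h|\le R-1$ on $X$ for all $\alpha$, and, under (S), the length $\ell$. We do not know $\mathcal M$, $f$, $h$, $\Delta$, $Q$ or any state.

Our goals are to a) recover which readings belong together, b) count and cluster the sub-dynamics, and c) identify $T$ up to a change of coordinates.

## 3. Delay Relations and Unpredictability of Distant Readings

### 3.1 Relations Satisfied by True Windows

For a finite set $I\subset\mathbb Z$, write $\Psi_I=(h\circ T^i)_{i\in I}$. We begin with a version of the embedding theorem of Sauer et al. (1991) for arbitrary lags.

**Lemma 1.** *For almost every sensor the following hold.*

*(a) Let $x,x'\in\mathcal M$, with $x$ not an equilibrium. Let $c_1,\dots,c_r$ be distinct integers and $c'_1,\dots,c'_r$ any integers. If $h(T^{c_i}x)=h(T^{c'_i}x')$ for all $i$, then $T^{c_i}x=T^{c'_i}x'$ for some $i$.*

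*(b) Distinct equilibria have distinct readings.*

*(c) For every $I$ with $|I|=r$, the map $\Psi_I:\mathcal M\to\mathbb R^r$ is a proper analytic embedding.*

**Proof.** See Appendix A. ∎

Let $\mathcal A(M)$ be the class of real functions on $[-R,R]^r$ that extend holomorphically to the complex $1/M$-neighborhood of this cube, with modulus at most $M$. This class is uniformly Lipschitz and is compact in the uniform norm.

A *relation system* of length $m$ in $\mathcal A(M)$ is a family of functions $\Phi_{I,j}\in\mathcal A(M)$. It has one function for each $r$-element set $I\subset\{0,\dots,m-1\}$ and each remaining index $j$. A *window* is a tuple $w=(w_0,\dots,w_{m-1})$ of readings in which no reading is used twice. Put $\tau=N^{-A}$. The window *fits* the system if

$$
|w_j-\Phi_{I,j}(w_I)|\le\tau/2\qquad\text{for all }I,j. \tag{1}
$$

For large $N$, replacing each $y_t$ by $h(x_t)$ changes the left side of (1) by at most $\tau/2$.

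**Corollary 2.** *For almost every sensor and every $m>r$, there are $M$ and a relation system in $\mathcal A(M)$ that is satisfied exactly by $(h(x),\dots,h(T^{m-1}x))$ for all $x\in X$.*

**Proof.** By Lemma 1(c), $h\circ T^j\circ\Psi_I^{-1}$ is analytic on a closed analytic submanifold of $\mathbb R^r$. Every such function extends analytically to $\mathbb R^r$ (Cartan, 1957). Since the cube is compact, the extension lies in some $\mathcal A(M)$. ∎

### 3.2 Determining the Windows that Can Fit

We now show that few windows with widely separated dates can fit a relation system, even one chosen after seeing the data. From here on, lengths are measured in a unit for which $X$ lies in a half-open cube of side one.

Under (L) we use the following consequence of Ledrappier and Strelcyn (1982) and Ledrappier and Young (1985, Part I, §3.1; Part II, §7).

> Let $\mu$ be a compactly supported ergodic measure of positive entropy for a $C^2$ diffeomorphism $T$. There are constants $\lambda,\delta^u>0$ and a measurable partition $\xi$ of its support such that $T^{-1}\xi$ refines $\xi$ and the following hold almost everywhere.
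>
> **(U1)** For a finite measurable function $b$ of the atom $W$, we have $|T^{-k}y-T^{-k}z|\le b(W)e^{-\lambda k}|y-z|$ for all $y,z\in W$ and $k\ge0$.
>
> **(U2)** The conditional measures satisfy $\log\mu_{\xi(y)}(\mathbb B(y,\rho))/\log\rho\to\delta^u$ as $\rho\to0$, where $\mathbb B$ denotes a Euclidean ball.

Each atom lies in an iterate of a local unstable manifold. There, backward iterates contract exponentially and the intrinsic and ambient distances are comparable. The unstable dimension $\delta^u$ is positive by the entropy formula. The cited results concern compact manifolds. We reduce to that case by cutting off $f$ away from $X$.

Under (L), let $\delta$ be the smallest of these dimensions over all $q$ and over both $T$ and $T^{-1}$. Under (S), let $\delta=d$. We put

$$
\kappa=\frac{\delta^2}{16n^2}\qquad\text{and assume}\qquad A\ge\frac{r+3}{\kappa}. \tag{2}
$$

The conditional measures may be arbitrary fractal measures. The next lemma shows that, on most of such a measure, a random sensor cannot be imitated by any slowly varying function. Its proof follows the idea of local entropy averages of Hochman and Shmerkin (2012).

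**Lemma 3.** *There is a constant $C$ with the following property. For all integers $B\ge2$, $H\ge1$ and every probability measure $\omega$ on $X$, there is a set $G\subset X$, depending measurably on $\omega$ and the sensor, such that*

$$
\mathbb E\,\omega(X\setminus G)\le\frac{C}{\log B}+\omega\Big\{y:\ \omega\big(\mathbb B(y,\sqrt n\,B^{-H})\big)>B^{-3\delta H/4}\Big\}, \tag{3}
$$

*and, for every $B^{-1}$-Lipschitz function $\psi$ on a Borel subset of $X$,*

$$
\omega\big(G\cap\{|h-\psi|\le B^{-H}/2\}\big)\le B^{-\kappa H}. \tag{4}
$$

**Proof.** See Appendix B. ∎

Call reading $t$ *$c$-predictable by $\Phi$* if

$$
|h(x_t)-\Phi(h(x_{i_1}),\dots,h(x_{i_r}))|\le\tau
$$

for some $r$ readings that are all dated more than $c$ before it, or all more than $c$ after it. For fixed $M$, define

$$
U_N(c)=\frac1N\sup_{\Phi\in\mathcal A(M)}\#\{t:\ t\text{ is }c\text{-predictable by }\Phi\}.
$$

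**Proposition 4.** *Under (L), $\lim_{c\to\infty}\limsup_{N\to\infty}\mathbb E\,U_N(c)=0$. Under (S), $\mathbb E\,U_N(0)\to0$.*

**Proof.** See Appendix C. ∎

Proposition 4 only concerns prediction from one side in time. This is enough because a relation system lets us choose which entries to predict from. Define the *span* of a window as the difference between its largest and smallest dates.

**Proposition 5.** *Consider a family of windows of length $m\ge2r$ that fit one relation system in $\mathcal A(M)$. Suppose each reading belongs to at most $m$ of them. For large $N$, at most $m^22^mN\,U_N(c)$ of these windows have span greater than $2c$.*

**Proof.** Sort the dates of a window as $t_1\le\dots\le t_m$. Since $t_{m-r+1}\ge t_r$,

$$
t_m-t_1\le(t_m-t_r)+(t_{m-r+1}-t_1). \tag{5}
$$

If the span exceeds $2c$, one of the two terms exceeds $c$. In the first case the latest reading is $c$-predictable from the $r$ earliest. In the second case the earliest reading is $c$-predictable from the $r$ latest. The predictor is one of at most $m2^m$ functions, and each reading lies in at most $m$ windows. ∎

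## 4. Generating the Graph from Shuffled Readings

In this section we work under (L). By Proposition 5, most fitting windows consist of readings that are close in time. It remains to show that they are correctly arranged.

### 4.1 Excluding Short-Range Rearrangements

A *pattern* is a tuple $(c_0,\dots,c_{m-1})$ of distinct integers. It is *exact* on $X_q$ for a relation system if

$$
h(T^{c_j}x)=\Phi_{I,j}\big((h(T^{c_i}x))_{i\in I}\big)\qquad\text{for all }I,j \tag{6}
$$

holds at every $x\in X_q$. Since $T(X_q)=X_q$, exactness is unchanged when the same integer is added to all entries.

Let $\mathcal E_{M,P}$ be the following event, which depends only on the sensor: every pattern of length $2r$ that is exact, on some $X_q$ and for some system in $\mathcal A(M)$, has span at most $P$.

**Lemma 6.** *(a) If a pattern is not exact on $X_q$, the set of points satisfying (6) is $\mu_q$-null.*

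*(b) For every $M$, $\mathbb P(\mathcal E_{M,P})\to1$ as $P\to\infty$.*

**Proof.** (a) Let $F$ be the difference of the two sides of one identity in (6), and suppose $\mu_q(F=0)>0$. By flow invariance and Fubini's theorem, there is a set of points $x$ of positive measure for which $s\mapsto F(\varphi_sx)$ vanishes on a set of times of positive measure. This function is analytic, so it vanishes identically. The set of points whose whole flow line lies in $\{F=0\}$ is invariant, and so has full measure by ergodicity. By continuity, $F=0$ on $X_q$.

(b) Suppose an exact pattern on $X_q$ has span greater than $2c$. By (5), a single function then makes all but a bounded number of the readings of trajectory $q$ $c$-predictable. Hence $\liminf_NU_N(c)\ge\min_qw_q$ outside $\mathcal E_{M,2c}$. Fatou's lemma and Proposition 4 give the claim. ∎

Fix $M$, an integer $P\ge1$ and $M'$, and put $m=2Pr$. An *ordering* $\pi$ lists the readings as $y_{\pi(1)},\dots,y_{\pi(N)}$. We call it *admissible* if:

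- all but $\sqrt N$ of its windows of $2r$ consecutive entries fit one system in $\mathcal A(M)$;
- all but $\sqrt N$ of its windows of $m$ consecutive entries fit one system in $\mathcal A(M')$.

Admissibility depends only on the values of the readings.

Call position $a$ *regular* if $\pi(a),\dots,\pi(a+m)$ lie in one trajectory and form an arithmetic progression whose step is at most $P$ in absolute value. Let $V_N$ be the largest fraction of non-regular positions, over all allowed errors and all admissible orderings. If there is no admissible ordering, put $V_N=0$.

**Proposition 7.** *On the event $\mathcal E_{M,P}$, $V_N\to0$ in probability.*

**Proof.** *Step 1: reduction to one outcome.* Suppose that $\mathbb P(V_N>\varepsilon,\ \mathcal E_{M,P})\ge\varepsilon$ for infinitely many $N$. By Proposition 4, choose $c_k$, $k\ge1$, with $\limsup_N\mathbb E\,U_N(c_k)<\varepsilon4^{-k-1}$. By Markov's inequality, there is a sequence $k_N\to\infty$ such that, for infinitely many $N$, the event

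$$
V_N>\varepsilon,\qquad\mathcal E_{M,P},\qquad U_N(c_k)\le2^{-k}\ \text{ for all }k\le k_N \tag{7}
$$

has probability at least $\varepsilon/2$. With positive probability, (7) therefore occurs infinitely often. Fix such an outcome for which Lemma 1 holds and each trajectory equidistributes to its measure.

Along these $N$, choose errors and admissible orderings with more than $\varepsilon N$ non-regular positions. By compactness, we may pass to a subsequence along which both relation systems converge uniformly. Exactness will refer to the limit systems.

*Step 2: almost all windows are exact.* The pattern of a window lying in one trajectory is the tuple of its dates minus its first date. Fix a pattern that is not exact on $X_q$. If a fitting window of trajectory $q$ has this pattern, its first state satisfies (6) up to an error that tends to zero uniformly. Different windows have different first dates. By Lemma 6(a) and equidistribution, there are $o(N)$ such windows.

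By (7) and Proposition 5, all but a fraction $O(2^{-k})+o(1)$ of the windows of length $2r$ have span at most $2c_k$. All but a bounded number of these lie in one trajectory, and they have finitely many possible patterns. Letting $N\to\infty$ and then $k\to\infty$, we find that all but $o(N)$ windows of length $2r$ have exact patterns.

On $\mathcal E_{M,P}$ these patterns have span at most $P$. Hence $|\pi(a+1)-\pi(a)|\le P$ for all but $o(N)$ positions. Apart from $o(N)$ exceptions, the windows of length $m$ therefore have finitely many patterns. By the first paragraph of this step, all but $o(N)$ of them are exact too.

*Step 3: two adjacent exact windows form a progression.* Write $t_i=\pi(a+i)$. For all but $o(N)$ positions $a$, the patterns $(t_0,\dots,t_{m-1})$ and $(t_1,\dots,t_m)$ are exact on the same $X_q$, and every increment $t_{i+1}-t_i$ lies in $\{\pm1,\dots,\pm P\}$.

There are $m=2Pr$ increments, so some value $e$ is taken on a set $I$ of $r$ indices. Let $j\notin I$. Apply (6) for the first pattern at $T^ex$, and for the second pattern at $x$. For every $x\in X_q$, this gives

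$$
h(T^{t_j+e}x)=\Phi_{I,j}\big((h(T^{t_i+e}x))_{i\in I}\big)=\Phi_{I,j}\big((h(T^{t_{i+1}}x))_{i\in I}\big)=h(T^{t_{j+1}}x).
$$

Thus $h\circ T^g=h$ on $X_q$, where $g=t_{j+1}-t_j-e$. By Lemma 1(c), $T^g$ is the identity on $X_q$. Positive entropy forces $g=0$.

All increments therefore equal $e$, and $a$ is regular. This contradicts the choice of the orderings. ∎

### 4.2 Selecting the Ordering

An admissible ordering may still skip readings, for instance by listing the even dates before the odd ones. We remove this ambiguity by comparing admissible orderings with one another. Put

$$
J(\pi)=\max_{\pi'\text{ admissible}}\ \#\big\{a:\ |\pi^{-1}(\pi'(a+1))-\pi^{-1}(\pi'(a))|>P\big\}.
$$

Thus $J(\pi)$ is small if $\pi$ keeps close together the readings that any admissible ordering makes adjacent. It can be evaluated without knowing the dates. Our estimator $\hat\pi$ is any admissible ordering that minimizes $J$.

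**Theorem 8.** *Assume (L) and (2), and let $\varepsilon>0$. Choose $M$, then $P$, then $M'$ sufficiently large. There is an event $\mathcal G$ of probability at least $1-\varepsilon$, depending only on the sensor, on which $\hat\pi$ exists for large $N$ and*

$$
\frac1N\,\#\big\{a:\ \hat\pi(a)\text{ and }\hat\pi(a+1)\text{ are not consecutive on a trajectory}\big\}\longrightarrow0
$$

*in probability, uniformly over the errors and the choice of minimizer.*

**Proof.** Let $\mathcal G$ be the event that Lemma 1 and $\mathcal E_{M,P}$ hold, and that Corollary 2 holds with bound $M$ for length $2r$ and bound $M'$ for length $m$. By Corollary 2 and Lemma 6(b), choosing the constants in the stated order gives $\mathbb P(\mathcal G)\ge1-\varepsilon$.

On $\mathcal G$ the true ordering is admissible for large $N$, since only $O(1)$ of its windows meet two trajectories. Its value of $J$ is at most $NV_N$. Hence $J(\hat\pi)\le NV_N$.

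Now take $\pi'$ to be the true ordering in the definition of $J(\hat\pi)$. For all but $2NV_N+O(1)$ positions $a$, the date $\hat\pi(a)+1$ is listed within $P$ places of $a$, and position $a-P$ is regular. The progression starting at $a-P$ then contains two consecutive integers, so its step is $\pm1$. Hence $\hat\pi(a)$ and $\hat\pi(a+1)$ are consecutive on a trajectory. Proposition 7 completes the proof. ∎

The theorem also applies to shuffled measurements of the full state, without velocities. In that case the analyst can draw the sensor and apply it to the data.

## 5. Clustering Dynamics & Identifying Attractors

### 5.1 Chaotic Attractors

We regard a window and its reversal as the same point, with the quotient metric. Given $\rho,\theta>0$, we build a graph on the windows of length $r$ of $\hat\pi$. We keep a window if at least $\theta N$ windows lie within distance $\rho$ of it. We join two kept windows if their distance is at most $4\rho$.

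**Corollary 9.** *On the event $\mathcal G$ the following hold.*

*(a) For every $k$, the empirical law of the windows of length $k$ of $\hat\pi$, modulo reversal, converges weakly in probability to $\sum_qw_q(\Psi_{\{0,\dots,k-1\}})_*\mu_q$. These limits determine the systems $(X_q,\mu_q,T)$ up to topological conjugacy and time reversal.*

*(b) Suppose the $X_q$ are disjoint, and choose $\rho$ and then $\theta$ small enough. Outside an event of vanishing probability, the zero eigenvalue of the graph Laplacian has multiplicity $Q$. The connected components of the graph assign all but $o(N)$ readings to their sub-dynamics.*

**Proof.** (a) By Theorem 8, all but $o(N)$ windows are true windows read forward or backward. They account for all but $o(N)$ of the true windows, so the ergodic theorem gives the limit.

Let $\mathsf P_q$ be the law of $(h(T^ix))_{i\in\mathbb Z}$ under $\mu_q$, and let $\check{\mathsf P}_q$ be its reversal. The limits determine the stationary law $\sum_qw_q(\mathsf P_q+\check{\mathsf P}_q)/2$, and hence its ergodic components. By Lemma 1(c), the shift on the support of $\mathsf P_q$ is conjugate to $(X_q,\mu_q,T)$.

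(b) Let $Y_q$ be the image of $X_q$ in the space of windows. It is compact, and it is connected because $X_q$ is the closure of a flow line. By Lemma 1(a,b), the sets $Y_q$ are disjoint. Take $8\rho$ smaller than the distances between them, and put $Y=\bigcup_qY_q$.

The limit law in (a) has support $Y$. For small $\theta$, the following therefore hold outside an event of vanishing probability:

- every point of $Y$ has a window within distance $\rho/2$;
- every window within $\rho/2$ of $Y$ is kept;
- no window farther than $2\rho$ from $Y$ is kept.

The kept windows near each $Y_q$ then form one connected component, and no edge joins different components. The number of components equals the multiplicity of zero. Finally, give each reading the component of the window that it starts. This label is correct whenever that window is a true one. ∎

### 5.2 Point Attractors

A point attractor has no entropy. Under (S), the required randomness comes from the initial conditions instead. Call a partition of the readings into $K$ windows of length $\ell$ *admissible* if all of them fit one relation system in $\mathcal A(M)$.

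Let $S(x)$ be the multiset $\{h(x),\dots,h(T^{\ell-1}x)\}$, and let $\Lambda$ be its law under $\nu$.

**Theorem 10.** *Assume (S) and (2).*

*(a) For almost every sensor, the true partition is admissible when $M$ and then $N$ are large. For every $M$, the largest fraction of windows that mix different demonstrations, over all admissible partitions, tends to zero in probability. Consequently, the empirical law of the recovered multisets converges to $\Lambda$.*

*(b) For almost every sensor, $\Lambda$ determines $T$ on the whole of $\mathcal M$ up to analytic conjugacy, including the direction of time.*

**Proof.** (a) The first claim is Corollary 2. The second follows from Propositions 4 and 5 with $c=0$. The third follows from the law of large numbers.

(b) The support of $\Lambda$ is $\Sigma=\{S(x):x\in X\}$. Join two elements of $\Sigma$ if they have exactly $\ell-1$ readings in common. This graph depends only on $\Lambda$.

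By Fubini's theorem, for almost every sensor and $\nu$-almost every $x$, the numbers $h(T^ix)$, $i\in\mathbb Z$, are pairwise distinct. Fix such an $x$, and suppose $S(x')$ is adjacent to $S(T^ix)$. Since $\ell-1\ge r$, Lemma 1(a) places $x'$ on the orbit of $x$. Counting common readings gives $x'=T^{i\pm1}x$.

The component of $S(x)$ is therefore the path $\{S(T^ix):T^ix\in X\}$. This path is infinite in the forward direction, and $S(x)$ is its endpoint exactly when $x\notin T(X)$. Walking from the endpoint and noting the reading dropped at each step produces $h(x),h(Tx),\dots$ in their true order.

Hence $\Lambda$ determines the measure $\Psi_*(\nu|_{X\setminus T(X)})$, where $\Psi=\Psi_{\{0,\dots,r\}}$. This measure is nonzero, because $T(X)$ is a proper closed subset of the support of $\nu$. It has a density on the connected closed analytic submanifold $\Psi(\mathcal M)\subset\mathbb R^{r+1}$.

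By the identity theorem, two such $d$-dimensional submanifolds that share a set of positive volume are equal. So $\Psi(\mathcal M)$ is determined. Its projections onto the first and last $r$ coordinates are embeddings. The map from the first projection to the second is $T$ written in delay coordinates. ∎

In particular, the shuffled readings determine the number of stable equilibria, their basins in delay coordinates, and the eigenvalues of $DT$ at each of them.

## 6. Limits of Identification

Under (L), a flow and its reversal produce shuffled data with the same law, so the direction of time cannot be recovered. The number of digits in Theorem 8 also has the right order.

**Proposition 11.** *Under (L), suppose errors of size $\sigma_N\le1$ are allowed, where $N\sigma_N\to\infty$, and the shuffle is uniform. There are errors for which every estimated ordering has $o(N)$ correct adjacent pairs in expectation.*

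**Proof.** Round each reading to a multiple of $\sigma_N$. Given the trajectories and the shuffled list, the dates are uniformly permuted within each class of equal readings. Consider a pair whose first member lies in a class of size $k$. Given the date of the second member, at most two dates make the pair correct, so it is correct with probability at most $4/k$. Summing over the pairs gives at most four times the number of classes. This is $O(1/\sigma_N)=o(N)$. ∎

**Example 12.** Positive entropy cannot be dropped from Theorem 8. Let $\vartheta=\sum_{j\ge1}3^{-j!}$, and sample a limit cycle $\mathbb R/\mathbb Z$ with rotation $\vartheta$ or $2\vartheta$, starting from the same point. For $N=3^{k!}$, we have $|\vartheta-p/N|\le2N^{-k-1}$ for some $p$ prime to $3$.

Both orbits lie within $4N^{-k}$ of the same regular $N$-gon, which they traverse in steps of $p$ and $2p$ vertices. For any $A$ and large $k$, they can therefore produce identical data while having no edge in common. Summing over arbitrary infinite sets of indices $j$ gives uncountably many such $\vartheta$.

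## 7. Discussion & Conclusion

Graph-based identification requires the trajectory graph, and we have shown that the data determine it under very weak observation. Labels, time stamps, velocities and the state itself can all be missing. For chaotic attractors, one shuffled scalar record per attractor gives almost every edge of the graph. For point attractors, many short demonstrations determine the sampled dynamics on the whole state space.

The information lies in the fine digits of the readings, and it disappears when they are replaced by their limiting distribution. This explains why our results are compatible with the non-uniqueness of systems sharing an invariant measure.

Several questions remain open. The exponent in (2) is far from the lower bound of Proposition 11. We have no efficient algorithm for finding an admissible ordering. Our convergence statements hold in probability over the sensor and give no rate. Finally, Lemma 6(a) uses analyticity in an essential way, and we do not know whether Theorem 8 holds for smooth flows.

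## Appendix A. Proof of Lem. 1 from Sec. 3

**The excluded steps.** We exclude three countable sets of values of $\Delta$.

1. Rational multiples of periods of closed orbits. The only periodic points of $T$ are then the equilibria.
2. Under (L), values for which some $\mu_q$ is not ergodic for $T$. Such a value requires a nonzero eigenfrequency of the flow in $(2\pi/\Delta)\mathbb Z$, and there are countably many eigenfrequencies.
3. Zeros of the determinants $\det(e^{c_i\lambda_j\Delta})_{i,j\le d}$, where the $c_i$ are distinct integers and the $\lambda_j$ are the eigenvalues at an equilibrium. Each determinant is entire in $\Delta$. It is not identically zero, since its Taylor coefficient of order $d(d-1)/2$ is a nonzero multiple of two Vandermonde determinants.

**A null-set principle.** We use the transversality argument of Sauer et al. (1991). Let $g(z,\alpha)$ be a smooth vector-valued map, affine in $\alpha$, with $z$ in a manifold $Z$. Suppose its rank in $\alpha$ exceeds $\dim Z$ everywhere. Then $g(\cdot,\alpha)$ has no zero for almost every $\alpha$.

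Indeed, locally some $\dim Z+1$ components of $g$ form a submersion. Their zero set has dimension one less than the parameter space, so its projection to that space is null.

We also use that polynomials of degree at most $2r$ interpolate arbitrary values at $2r$ points, and arbitrary first-order jets at $r$ points.

**(a)** There are countably many choices of lags, so fix one. Let $Z$ be the open set of pairs $(x,x')$ such that $x$ is not an equilibrium and $T^{c_i}x\ne T^{c'_i}x'$ for all $i$.

Join $T^{c_i}x$ to $T^{c'_i}x'$ for each $i$. This graph has between $r$ and $2r$ vertices, and each component has at least two. Its incidence matrix therefore has rank at least $r/2>2d$. By interpolation, the map $\alpha\mapsto(h(T^{c_i}x)-h(T^{c'_i}x'))_i$ has the same rank. The principle applies.

**(b)** Each of the countably many pairs of equilibria excludes one hyperplane of parameters.

**(c)** Injectivity follows from (a) with $c'=c$, together with (b). The map $\Psi_I$ is proper because $h-h_0$ is bounded and $T$ is a homeomorphism.

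For a unit tangent vector $v$ at a non-equilibrium point, the points $T^ix$, $i\in I$, are distinct. Hence $\alpha\mapsto D\Psi_I(x)v$ has rank $r>2d-1$. By the principle, $\Psi_I$ is an immersion away from the equilibria.

At an equilibrium, for almost every $\alpha$, the covector $dh$ vanishes on no eigenvector of the Jacobian. In the eigenbasis, $D\Psi_I$ is then $(e^{i\lambda_j\Delta})_{i\in I,\,j\le d}$ times an invertible diagonal matrix, where $i$ denotes the lag. It has rank $d$ by the choice of $\Delta$. ∎

## Appendix B. Proof of Lem. 3 from Sec. 3

Let $L$ be a Lipschitz constant for $h$ on $X$, valid for all $\alpha$. Below, $C$ denotes constants independent of $B$, $H$ and $\omega$.

On $X$, the point $x$ is a Lipschitz function of the vector $((1+|x|^2)^{-r}x^\beta)_\beta$. Hence the gradient of $h(y)-h(z)$ in $\alpha$ has norm at least $|y-z|/C$, and

$$
\mathbb P\big(|h(y)-h(z)|\le s\big)\le Cs/|y-z|\qquad(y\ne z\text{ in }X). \tag{8}
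$$

Let $\Box_k(y)$ be the $B$-adic cube of side $B^{-k}$ containing $y$. Put $C_1=(L+1)\sqrt n+1$ and, for $0\le k<H$,

$$
p_k(y)=\frac{\omega\{z\in\Box_k(y):|h(z)-h(y)|\le C_1B^{-k-1}\}}{\omega(\Box_k(y))},\qquad
s_k(y)=\frac{\omega(\Box_{k+1}(y))}{\omega(\Box_k(y))}.
$$

These are defined $\omega$-almost everywhere. Set $G=\{y:\prod_{k<H}p_k(y)\le B^{-\kappa H}\}$.

**Proof of (4).** Let $\Gamma=\{|h-\psi|\le B^{-H}/2\}$, and let $\Gamma_k$ be the union of the cubes of level $k$ that meet $\Gamma$. Any $y,z\in\Gamma$ satisfy

$$
|h(y)-h(z)|\le|y-z|/B+B^{-H}.
$$

So if $y\in\Gamma$, every $z\in X\cap\Gamma_{k+1}\cap\Box_k(y)$ has $|h(z)-h(y)|\le C_1B^{-k-1}$. Therefore

$$
g_k(y):=\frac{\omega(\Gamma_{k+1}\cap\Box_k(y))}{\omega(\Box_k(y))}\le p_k(y)\qquad(y\in\Gamma).
$$

The function $g_k$ is constant on each cube $\Box$ of level $k$, and $\int_{\Gamma_{k+1}\cap\Box}g_k^{-1}\,d\omega\le\omega(\Box)$. Integrating one level at a time, starting from the finest, gives

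$$
\int_{\Gamma_H}\prod_{k<H}g_k^{-1}\,d\omega\le1.
$$

The integrand is at least $B^{\kappa H}$ on $G\cap\Gamma$, which proves (4).

**Proof of (3).** Put $\gamma=\delta/(4n)$. Applying (8) to the points farther than $B^{\gamma-k-1}$ from $y$ gives

$$
\mathbb E\,p_k(y)\le\frac{\omega(\mathbb B(y,B^{\gamma-k-1}))}{\omega(\Box_k(y))}+CB^{-\gamma}.
$$

Each point lies within $B^{\gamma-k-1}$ of at most $CB^{n\gamma}$ cubes of level $k+1$, and each cube has $B^n$ children. Summing over the cubes of level $k+1$ therefore gives

$$
\int\frac{\omega(\mathbb B(y,B^{\gamma-k-1}))}{\omega(\Box_{k+1}(y))}\,d\omega(y)\le CB^{n\gamma},\qquad\int s_k^{-1}\,d\omega\le B^n.
$$

It follows that

$$
Z_k=\max\Big\{1,\ \frac{p_k}{\max(B^{n\gamma}s_k,\,B^{-\gamma})},\ \frac{B^{-n}}{s_k}\Big\}
$$

satisfies $\mathbb E\int Z_k\,d\omega\le C$.

Put $u_k=-\log_Bs_k$, $v_k=-\log_Bp_k$ and $z_k=\log_BZ_k$. All three are nonnegative, and

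$$
\mathbb E\int z_k\,d\omega\le\frac C{\log B},\qquad u_k\le n+z_k,\qquad v_k\ge\min(u_k-n\gamma,\gamma)-z_k.
$$

These inequalities imply

$$
v_k\ge\frac\gamma n(u_k-n\gamma)-2z_k. \tag{9}
$$

Indeed, if $u_k\le n\gamma$, the right side is nonpositive. Otherwise $\frac\gamma n(u_k-n\gamma)$ is at most $u_k-n\gamma$ and also at most $\gamma+z_k$.

Outside the last set in (3), we have $\sum_{k<H}u_k=-\log_B\omega(\Box_H(y))\ge3\delta H/4$. Summing (9) then gives

$$
\sum_{k<H}v_k\ge2\kappa H-2\sum_{k<H}z_k.
$$

Such a point lies in $G$ unless $\sum_kz_k>\kappa H/2$. By Markov's inequality, this exception has joint probability at most $2C/(\kappa\log B)$. ∎

## Appendix C. Proof of Prop. 4 from Sec. 3

Truncating Taylor series on finitely many polydiscs and rounding their coefficients shows that $\mathcal A(M)$ contains a $\tau$-net of size $\exp(O(\log^{r+1}N))$. It suffices to treat the functions $\Phi$ in this net, with tolerance $2\tau$.

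We only treat prediction from earlier dates. For later dates, read the record backward. Under (L) it then has the same form, with $T^{-1}$ in place of $T$. Under (S), we simply reverse the numbering of the demonstrations.

**Protocol (L).** Fix one trajectory, its measure $\mu$ and partition $\xi$, and a number $\eta>0$.

*Choice of constants.* Choose $B$ so that the first term in (3) is below $\eta/2$. Choose $b_0$ with $\mu(b>b_0)<\eta$. Let $L_M$ be a Lipschitz constant for $\mathcal A(M)$, and choose $c$ so that

$$
L_M\sqrt r\,L\,b_0e^{-\lambda c}\le1/B. \tag{10}
$$

These choices do not depend on $N$. Let $H$ be the largest integer with $B^{-H}\ge2(L+3)\tau$, and put $s=\lceil\log^2N\rceil$.

*Good atoms.* Apply Lemma 3 to each conditional measure $\mu_W$, $W\in\xi$. Let $G$ be the set that agrees on each atom with the set so obtained. By (U2) and (3), $\mathbb E\,\mu(X\setminus G)\le\eta$ for large $N$.

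Let $Z$ be an atom of $T^{-s}\xi$, and let $W$ be the atom of $\xi$ containing it. Call $Z$ *good* if

$$
b(W)\le b_0,\qquad b(T^sZ)\le b_0,\qquad\mu_Z(G)\ge\tfrac12.
$$

The other atoms have expected total measure at most $4\eta$. By (U1), good atoms have diameter at most $\tau$ for large $N$.

*One prediction.* Let $\mathcal F_t$ be generated by the sensor, the earlier trajectories and the atom $W=\xi(x_t)$. These $\sigma$-algebras increase with $t$. Given $\mathcal F_t$, the state $x_t$ has law $\mu_W$. Its atom $Z$ is $\mathcal F_{t+s}$-measurable.

Fix $\Phi$ and dates $i_1,\dots,i_r<t-c$. Each state $x_{i_j}$ either belongs to an earlier trajectory or equals $T^{-k}x_t$ for some $k>c$. Given $\mathcal F_t$, the prediction is therefore $\psi(x_t)$ for a function $\psi$ on $W$. If $b(W)\le b_0$, then $\psi$ is $B^{-1}$-Lipschitz, by (U1) and (10).

Suppose $Z$ is good and $|h(x_t)-\psi(x_t)|\le2\tau$. Then the whole atom $Z$ lies in

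$$
\Gamma=\{y\in W:\ |h(y)-\psi(y)|\le(L+3)\tau\}.
$$

Let $E_t$ be the event that $Z$ is good and that $\mu_Z(\Gamma)=1$ for some choice of the $r$ dates. This event belongs to $\mathcal F_{t+s}$. At least half the mass of a good atom lies in $G$. So (4), a union bound over the dates, and (2) give

$$
\mathbb P(E_t\mid\mathcal F_t)\le2N^rB^{-\kappa H}=O(N^{r-A\kappa})\le N^{-2}
$$

for large $N$.

*All predictors at once.* Split the dates into residue classes modulo $s$. By successive conditioning, any $k$ specified events $E_t$ in one class occur together with probability at most $N^{-2k}$. The probability that at least $k$ events occur in that class is therefore at most $N^{-k}$.

Take $k=\lceil\sqrt N\rceil$, and apply a union bound over the classes and the net. With probability tending to one, no function in the net predicts more than $sk=o(N)$ readings whose atoms are good. The readings whose atoms are not good do not depend on $\Phi$, and their expected number is at most $4\eta N_q$.

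Summing over the trajectories and the two time directions gives $\limsup_N\mathbb E\,U_N(c)\le8\eta$ for all large $c$.

**Protocol (S).** Fix $\eta$, and choose $B$ and $H$ as above. For $0\le i<\ell$, apply Lemma 3 to $\omega=T^i_*\nu$. This measure has bounded density, so the last term in (3) vanishes for large $N$. Thus $\mathbb E\,\omega(X\setminus G)\le\eta$.

Condition on the sensor and the earlier demonstrations. The $i$-th state of the next demonstration has law $\omega$, and each of the at most $N^r$ predictions is a constant. By (4), the conditional probability that this state lies in $G$ and is predicted by $\Phi$ is at most $N^{-2}$.

The same union bound as before leaves $O(\sqrt N)$ predicted states in the sets $G$, uniformly over the net. Hence $\limsup_N\mathbb E\,U_N(0)\le2\eta$. Since $\eta$ is arbitrary, the proof is complete. ∎
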